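\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\A}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\hu}{\widehat u}
\newcommand{\hY}{\widehat Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Maximum Principles for Nonzero-Sum Games
of Convection--Diffusion SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the sufficient and necessary maximum
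principles of Agram and Zougar for a two-player game in which the controls enter
the diffusion and transport coefficients of a stochastic partial differential
equation (SPDE). The operator is uniformly elliptic with bounded measurable
coefficients. The other data are $C^1$ in the state with the usual growth bounds,
and the state and adjoint processes are given square-integrable variational
solutions. Both principles follow from one Lagrangian identity and one remainder
estimate. The sufficient principle assumes convexity, but no differentiability in
the control. The necessary principle assumes first-order regularity in the
control and admissibility of small perturbations. Its proof uses neither a
derivative of the state nor a linearized equation. Stationarity holds for the
Hamiltonian integrated in space, and an example shows that it fails pointwise.
\end{abstract}

\section{Introduction}

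Heat transport in a composite material under random forcing is commonly described
by an SPDE whose coefficients jump from one phase to the next. When two agents
with different objectives act on the material, one is led to a nonzero-sum game.
Agram and Zougar \cite{AZ} studied such a game for the equation
\begin{equation}\label{state}
\left\{
\begin{aligned}
dY(t,x)&=\big[\A_{u(t)}Y(t,x)+\kappa(t,x,Y(t,x),u(t))\big]\,dt
          +\sigma(t,x,Y(t,x),u(t))\,dB(t),\\
Y(0,x)&=\xi(x),\qquad (t,x)\in[0,T]\times\R,
\end{aligned}
\right.
\end{equation}
where $u=(u_1,u_2)$ is the pair of controls and
\begin{equation}\label{operator}
\A_{(v_1,v_2)}=\frac{\rho(x)}2\frac{d}{dx}\Big(a(x,v_1)\frac{d}{dx}\Big)
+b(x,v_2)\frac{d}{dx}.
\end{equation}
The model case is a two-phase medium, in which $\rho,a,b$ are constant in $x$ on
each half-line. The control problem for such a medium with $b\equiv0$ goes back to
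\cite{ATZ}.

The main result of \cite{AZ} describes Nash equilibria by a sufficient and a
necessary maximum principle (Theorems 14 and 15 there), each proved by its own
duality computation. For the necessary principle, the state is assumed to be
differentiable in the control. Its derivative solves a linearized SPDE and is then
eliminated by means of the adjoint process. Related results are proved in
\cite{TM}, and in \cite{CFVZ} with the control in the principal part. There the
differentiability is established, by solving the linearized equation and by a
second energy estimate for the linearization error.

The aim of this paper is to prove both principles without these steps. A single
duality computation writes the change of a player's cost as a Lagrangian $\Phi$,
which is stationary in the state variable. Sufficiency then follows from one
convex combination, and necessity from one energy inequality. The only result of
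SPDE theory used in the proofs is It\^o's formula for the square of the norm. No
lemma of \cite{AZ} is used, and no formula for $\A^*$ or interface condition is
needed.

The underlying ideas are classical. Exact formulas for the cost increment go back
to Rozonoer \cite{Roz}, and sufficiency under convexity to Mangasarian \cite{Man};
Zhou \cite{Zhou} treats nonsmooth dependence on the control by generalized
gradients. Closest in method is the work of Ito, Kunisch and Peichl \cite{IKP},
who differentiate shape functionals using only Lipschitz dependence of the state.
Mou and Yong \cite{MY} derive optimality conditions for finite-dimensional
stochastic games from one variational formula. As we recall it, Meng and
co-authors also base both principles on a cost-difference formula for other
stochastic systems, for instance in \cite{MS}. Our contribution is to arrange the
argument so that one remainder estimate serves both principles and absorbs the
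controlled unbounded operator.

Our statements differ from the wording of \cite{AZ} in three respects.
\begin{itemize}
\item The last clause of \cite[Theorem 15]{AZ} asserts that
$\partial_{u_i}H^i=0$ pointwise in $x$. This is false
(Section~\ref{sec:counter}). We prove it after integration in $x$, which is the
form used in the applications of \cite{AZ}.
\item The growth conditions on the costs and the regularity in the control are
used in \cite{AZ} without being specified. We list them in
Hypotheses~\ref{h:cost} and~\ref{h:control}.
\item States are square integrable in $x$, as in \cite{AZ}, so we take
square-integrable data. Data that are only bounded are treated in
Remark~\ref{r:bounded}.
\end{itemize}
As in the two theorems of \cite{AZ}, the state and adjoint processes are part of
the data of the statements.

Section 2 sets up the state equation. Section 3 introduces the game and proves the
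two principles. Section 4 contains the counterexample and an application to a
two-phase medium.

\section{The Convection--Diffusion SPDE}

Let $B$ be a real Brownian motion on a filtered probability space
$(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions. All
coefficients are jointly measurable, and predictable in $(\omega,t)$. For
processes, ``a.e.'' refers to $dt\otimes d\mathbb P$. The control sets
$U_1,U_2\subset\R$ are nondegenerate intervals.

\subsection{Problem Formulation}

\paragraph{Notation.}
Put $dm=dx/\rho(x)$ and $\HH=L^2(\R,m)$, with norm $\|\cdot\|$. Let $V=H^1(\R)$,
with $\|\varphi\|_V^2=\|\varphi\|^2+\|\varphi'\|^2$. The bracket
$\ip\cdot\cdot$ denotes both the inner product of $\HH$ and the duality in
$V\subset\HH\subset V^*$.

\begin{hypothesis}[Coefficients]\label{h:coef}
There are constants $0<\lambda\le\Lambda$ such that
$\lambda\le\rho,a\le\Lambda$ and $|b|\le\Lambda$. The functions
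$\kappa(t,x,y,v)$ and $\sigma(t,x,y,v)$ are $C^1$ in $y$, with
$|\kappa_y|,|\sigma_y|\le\Lambda$. The functions $\xi$, $\kappa(t,\cdot,0,v)$ and
$\sigma(t,\cdot,0,v)$ belong to $\HH$.
\end{hypothesis}

Let $\cS$ be the space of processes
\[
X(t)=X(0)+\int_0^tf\,ds+\int_0^tk\,dB\qquad\text{in }V^*
\]
that belong to $L^2(\Omega\times[0,T];V)$, where
$X(0)\in L^2(\Omega,\mathcal F_0;\HH)$ and $f,k$ are predictable and square
integrable with values in $V^*$ and $\HH$ respectively. It\^o's formula for the
square of the norm \cite[Theorem 4.2.5 and Remark 4.2.8]{LR} states that such a
process is continuous in $\HH$, that $\E\sup_t\|X(t)\|^2<\infty$, and that
\[
\E\|X(T)\|^2=\E\|X(0)\|^2+\E\int_0^T\big(2\ip fX+\|k\|^2\big)\,dt.
\]
By polarization, if $X,\widetilde X\in\cS$ and $X(0)=0$, then
\begin{equation}\label{ito}
\E\ip{X(T)}{\widetilde X(T)}
=\E\int_0^T\big(\ip f{\widetilde X}+\ip{\widetilde f}X+\ip k{\widetilde k}\big)\,dt .
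\end{equation}
We write $|X|_\cS^2=\E\|X(T)\|^2+\E\int_0^T\|X\|_V^2\,dt$. All equations are
understood in $\cS$.

\subsection{Properties of the operator}

The operator \eqref{operator} acts from $V$ to $V^*$ through the bounded form
\begin{equation}\label{form}
\ip{\A_v\varphi}\psi
=\int_\R\Big(-\frac\rho2\,a(x,v_1)\,\varphi'\psi'+b(x,v_2)\,\varphi'\psi\Big)\,dm .
\end{equation}
By Young's inequality, with $C=C(\lambda,\Lambda)$,
\begin{equation}\label{coercive}
2\ip{\A_v\varphi}\varphi
\le-\lambda^2\|\varphi'\|^2+2\Lambda\|\varphi'\|\,\|\varphi\|
\le-\frac{\lambda^2}2\|\varphi\|_V^2+C\|\varphi\|^2 .
\end{equation}

\section{The Game Problem}

\subsection{Costs and Hamiltonian System}

Player $i$ chooses a control in a set $\U_i$ of predictable $U_i$-valued
processes, in order to minimize
\[
J^i(u)=\E\Big[\int_0^T\!\!\int_\R L^i(t,x,Y^u(t,x),u(t))\,dm\,dt
+\int_\R g^i(x,Y^u(T,x))\,dm\Big].
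\]
For each $u\in\U_1\times\U_2$, admissibility means that \eqref{state} has a
solution $Y^u\in\cS$ and that the running and terminal costs are integrable. A
pair is a \emph{Nash equilibrium} if neither player can lower their cost by
changing their own control alone.

Fix a pair $(\hu_1,\hu_2)\in\U_1\times\U_2$, with state $\hY$. Everything below
concerns one player $i$ at a time. \emph{We substitute the opponent's control into
all coefficients and drop the index $i$.} Thus $U,\U,\hu,J,L,g$ refer to player
$i$, and $v\in U$ is a value of that player's control. Hypotheses are imposed on
both players. The arguments $(\omega,t,x)$ are often omitted.

\begin{hypothesis}[Costs]\label{h:cost}
The functions $L,g$ are $C^1$ in $y$, and $L(t,\cdot,\varphi,v)$,
$g(\cdot,\varphi)$ are $m$-integrable for $\varphi\in\HH$. For some
$\ell\in L^2(d\mathbb P\,dt\,dm)$ and $\ell_T\in L^2(d\mathbb P\,dm)$,
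\begin{equation}\label{growth}
|L_y(t,x,y,\hu(t))|\le\ell(t,x)+\Lambda|y|,\qquad
|g_y(x,y)|\le\ell_T(x)+\Lambda|y| .
\end{equation}
\end{hypothesis}

Let $(p,q)$ be the player's adjoint processes, and put $N=p\kappa+q\sigma+L$. This
means that $p\in\cS$ solves the backward SPDE
\begin{equation}\label{adjoint}
\left\{
\begin{aligned}
dp&=-r\,dt+q\,dB,\qquad p(T)=g_y(\hY(T)),\\
\ip r\psi&=\ip{\A_{\hu}\psi}p+\ip{N_y(\hY,\hu)}\psi\quad\text{for }\psi\in V,
\end{aligned}
\right.
\end{equation}
that is, $r=\A_{\hu}^*p+p\kappa_y+q\sigma_y+L_y$. The Hamiltonian of \cite{AZ} is
$H=p\,\A_v\varphi+N$. Its integral in space, and that of the terminal cost, are
\[
\cH_t(\varphi,v)=\ip{\A_v\varphi}{p(t)}+\int_\R N(t,x,\varphi(x),v)\,dm,
\qquad G(\varphi)=\int_\R g(x,\varphi(x))\,dm .
\]

The next hypothesis is used only for the necessary principle. To state it, we
measure the effect of the control on the coefficients along $\hY$ by
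\[
d_t(v)=\big\|(\A_v-\A_{\hu})\hY+\kappa(\hY,v)-\kappa(\hY,\hu)\big\|_{V^*}
+\big\|\sigma(\hY,v)-\sigma(\hY,\hu)\big\| .
\]

\begin{hypothesis}[Dependence on the control]\label{h:control}\leavevmode
\begin{enumerate}
\item $\U$ contains every predictable $U$-valued process $u$ with $|u-\hu|\le1$.
\item The functions $a,b,\kappa_y,\sigma_y,L_y$ are continuous in $(y,v)$. The
bound \eqref{growth} on $L_y$ holds at all $v\in U$ with $|v-\hu(t)|\le1$.
\item The derivative $D(t)=\partial_v\cH_t(\hY(t),\hu(t))$ exists a.e.\ (one-sided
at an endpoint of $U$). There is a predictable $K\ge1$ with
$\E\int_0^TK\,dt<\infty$ such that a.e., for all $v\in U$ with $|v-\hu|\le1$,
\[
|\cH_t(\hY,v)-\cH_t(\hY,\hu)|\le K|v-\hu|,\qquad d_t(v)^2\le K|v-\hu|^2 .
\]
\end{enumerate}
\end{hypothesis}

\begin{remark}\label{r:smooth}
Part 1 is the closure under perturbations used in \cite[Section 3.3]{AZ}. Part 3
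holds under the usual conditions for differentiating under the integral sign: the
coefficients are $C^1$ in $v$ and, for $|v-\hu(t)|\le1$,
\[
|a_v|+|b_v|\le C,\qquad |\kappa_v|+|\sigma_v|\le C(\ell+|y|),\qquad
|L_v|\le C(\ell^2+y^2).
\]
By the mean value theorem one can then take for $K$ a multiple of
$1+\|\ell\|^2+\|\hY\|_V^2+\|p\|_V^2+\|q\|^2$. Moreover,
\begin{equation}\label{D}
D=\int_\R\Big(-\frac\rho2\,a_v\hY'p'+b_v\hY'p+p\kappa_v+q\sigma_v+L_v\Big)\,dm ,
\end{equation}
which is the weak form of $\int_\R\partial_{u_i}H^i\,dx/\rho$.
\end{remark}

We now subtract from $\cH_t$ and $G$ their affine parts in the state:
\begin{align*}
R_t(z,v)&=\cH_t(\hY(t)+z,v)-\cH_t(\hY(t),\hu(t))-\ip{r(t)}z,\\
Q(z)&=G(\hY(T)+z)-G(\hY(T))-\ip{p(T)}z .
\end{align*}
The Lagrangian is
\[
\Phi(Z,u)=\E\Big[\int_0^TR_t(Z(t),u(t))\,dt+Q(Z(T))\Big],
\qquad Z\in\cS,\ u\in\U,
\]
whenever the terms are integrable. Here $Z$ and $u$ are independent variables.

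\begin{lemma}[The Lagrangian]\label{l:main}
Assume Hypotheses~\ref{h:coef} and~\ref{h:cost}.
\begin{enumerate}
\item[(a)] For every $u\in\U$, we have $J(u)-J(\hu)=\Phi(Y^u-\hY,u)$.
\item[(b)] For small $\eps>0$, let $Z_\eps\in\cS$ with $|Z_\eps|_\cS=O(\eps)$, and
let $u_\eps=\hu+\eps\beta\in\U$ with $\beta$ bounded. If $\beta=0$, or if
Hypothesis~\ref{h:control}(2) holds, then
\[
\Phi(Z_\eps,u_\eps)=\Phi(0,u_\eps)+o(\eps).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Z=Y^u-\hY$, and write $dZ=f\,dt+k\,dB$. By \eqref{state} and the
definition of $\cH_t$,
\[
R_t(Z,u)=\ip fp-\ip rZ+\ip kq+\int_\R\big(L(Y^u,u)-L(\hY,\hu)\big)\,dm .
\]
By \eqref{ito}, the first three terms contribute $\E\ip{Z(T)}{p(T)}$ to $\Phi$.
This cancels the last term of $Q$, and what remains is $J(u)-J(\hu)$.

(b) By \eqref{adjoint} and the fundamental theorem of calculus in the real
variable $y$,
\[
\Phi(Z_\eps,u_\eps)-\Phi(0,u_\eps)
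=\E\int_0^T\Big(\ip{(\A_{u_\eps}-\A_{\hu})Z_\eps}p+\ip{\nu_\eps}{Z_\eps}\Big)dt
+\E\ip{\mu_\eps}{Z_\eps(T)},
\]
where
\begin{align*}
\nu_\eps&=\int_0^1\big(N_y(\hY+sZ_\eps,u_\eps)-N_y(\hY,\hu)\big)\,ds,\\
\mu_\eps&=\int_0^1\big(g_y(\hY(T)+sZ_\eps(T))-g_y(\hY(T))\big)\,ds .
\end{align*}
For small $\eps$ we have $|N_y(y,u_\eps)|\le\ell+\Lambda(|p|+|q|+|y|)$. Hence the
integrands on the right are integrable for any element of $\cS$ in place of
$Z_\eps$. Together with (a), this shows that $\Phi(\cdot,u_\eps)$ is defined on
all of $\cS$.

By \eqref{form} and the Cauchy--Schwarz inequality, the right side is bounded in
absolute value by $|Z_\eps|_\cS$ times the sum of the $L^2$ norms, in all
variables, of
\[
\tfrac\rho2\big(a(u_\eps)-a(\hu)\big)p',\qquad
\big(b(u_\eps)-b(\hu)\big)p,\qquad \nu_\eps,\qquad\mu_\eps .
\]
It suffices to show that these norms tend to $0$ along every summable sequence
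$(\eps_n)$, since every null sequence has a summable subsequence. Along such a
sequence, $\sum_n|Z_{\eps_n}|$ and $\sum_n|Z_{\eps_n}(T)|$ are square integrable.
Thus $Z_{\eps_n}$ and $Z_{\eps_n}(T)$ tend to $0$ almost everywhere and have
square-integrable majorants. By continuity and the growth bounds, the same is true
of the four functions above. Dominated convergence completes the proof.
\end{proof}

\subsection{Sufficient Optimality Condition}

Under convexity, a stationary point of the Lagrangian is a minimum. In the
statement, $V_0$ is $V$, or any linear subspace of $V$ in which all the states
$Y^u$ take their values a.e.

\begin{theorem}[Sufficient maximum principle]\label{t:suff}
Assume Hypotheses~\ref{h:coef} and~\ref{h:cost}. Let $(\hu_1,\hu_2)$ be an
admissible pair with state $\hY$ and adjoint processes \eqref{adjoint}. Suppose
that, for each player, a.e.:
\begin{enumerate}
\item $\cH_t$ is convex on $V_0\times U$;
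\item $g$ is convex in $y$;
\item $\hu(t)$ minimizes $\cH_t(\hY(t),\cdot)$ over $U$.
\end{enumerate}
Then $(\hu_1,\hu_2)$ is a Nash equilibrium.
\end{theorem}

\begin{proof}
Let $u\in\U$, $Z=Y^u-\hY$ and $\eps>0$. The three assumptions give, in turn, that
$R_t$ is convex, that $Q\ge0$, and that $R_t(0,\cdot)\ge0$. Therefore
\[
\eps R_t(Z,u)+R_t(-\eps Z,\hu)
\ge(1+\eps)\,R_t\Big(0,\frac{\eps u+\hu}{1+\eps}\Big)\ge0 .
\]
Integrating and using $Q\ge0$, we get $\eps\Phi(Z,u)+\Phi(-\eps Z,\hu)\ge0$. Since
$\Phi(0,\hu)=0$, Lemma~\ref{l:main} turns this into
$\eps\,(J(u)-J(\hu))+o(\eps)\ge0$. Hence $J(u)\ge J(\hu)$.
\end{proof}

In \cite[Theorem 14]{AZ}, $H^i$ is assumed convex in $(\varphi,u_1,u_2)$ for
almost every $x$. Fixing the opponent's control and integrating in $x$ gives
condition 1.

\subsection{Necessary Optimality Condition}

No convexity of $\cH_t$ or $g$ is assumed from now on. By Lemma~\ref{l:main}, all
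we need to know about the perturbed state is that it moves by $O(\eps)$.

\begin{theorem}[Necessary maximum principle]\label{t:nec}
Assume Hypotheses~\ref{h:coef}--\ref{h:control}. Let $(\hu_1,\hu_2)$ be an
admissible pair with state $\hY$ and adjoint processes \eqref{adjoint}. For each
player, consider the following statements.
\begin{enumerate}
\item[(i)] For every bounded $\beta$ such that $\hu+\eps\beta\in\U$ for small
$|\eps|$,
\[
\frac d{d\eps}J(\hu+\eps\beta)\Big|_{\eps=0}=0 .
\]
\item[(ii)] Almost everywhere, $D(t)\,(v-\hu(t))\ge0$ for all $v\in U$. In
particular, $D(t)=0$ a.e.\ on the set where $\hu(t)$ is interior to $U$.
\end{enumerate}
At a Nash equilibrium, (i) and (ii) both hold, and so they are equivalent. For an
arbitrary admissible pair, (ii) implies (i), and (i) implies (ii) if $\hu$ is
a.e.\ interior to $U$.
\end{theorem}

\begin{proof}
Let $\beta$ be bounded, with $u=\hu+\eps\beta\in\U$ for small $\eps>0$. Put
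$Z=Y^u-\hY$ and write $dZ=f\,dt+k\,dB$. Changing first the state and then the
control in the coefficients gives
\[
\|f-\A_uZ\|_{V^*}+\|k\|\le2\Lambda\|Z\|+d_t(u),
\]
and $d_t(u)^2\le\eps^2K\beta^2$ for small $\eps$. By \eqref{coercive} and Young's
inequality, there is $c=c(\lambda,\Lambda)>0$ such that
\[
2\ip fZ+\|k\|^2\le-\frac{\lambda^2}4\|Z\|_V^2+c\|Z\|^2+c\,\eps^2K\beta^2 .
\]
Formula \eqref{ito}, applied to $Z$ and $e^{-ct}Z$, now yields
\[
e^{-cT}\,\E\|Z(T)\|^2+\frac{\lambda^2}4\,\E\int_0^Te^{-ct}\|Z\|_V^2\,dt
\le c\,\eps^2\,\E\int_0^TK\beta^2\,dt .
\]
Thus $|Z|_\cS=O(\eps)$, and Lemma~\ref{l:main} gives
\begin{equation}\label{gradient}
J(u)-J(\hu)=\E\int_0^T\big(\cH_t(\hY,u)-\cH_t(\hY,\hu)\big)\,dt+o(\eps)
=\eps\,\E\int_0^TD\beta\,dt+o(\eps).
\end{equation}
The last step is dominated convergence, with majorant $K|\beta|$. It remains to
choose $\beta$.

\emph{An equilibrium satisfies (ii).} Fix $v\in U$, let $\Gamma$ be the
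predictable set $\{D\,(v-\hu)<0\}$, and take
$\beta=\mathbf 1_\Gamma\,(v-\hu)/(1+|v-\hu|)$. Then $\hu+\eps\beta\in\U$ for
$0\le\eps\le1$, so $\E\int_0^TD\beta\,dt\ge0$ by \eqref{gradient}. Since $D\beta$
is negative on $\Gamma$ and zero elsewhere, $\Gamma$ is a null set. Letting $v$
run through a countable dense subset of $U$ gives (ii).

\emph{(ii) implies (i).} If $\hu\pm\eps\beta$ both take values in $U$, then (ii)
forces $D\beta=0$ a.e. Apply \eqref{gradient} to $\beta$ and to $-\beta$.

\emph{(i) implies (ii) for interior controls.} Take
$\beta=\operatorname{sgn}(D)\min\{1,\operatorname{dist}(\hu,\partial U)\}$. By (i)
and \eqref{gradient}, $\E\int_0^TD\beta\,dt=0$, and hence $D=0$ a.e.
\end{proof}

\begin{remark}[Non-integrable bounds]
The proof of \eqref{gradient} uses only $\E\int_0^TK|\beta|\,dt<\infty$. If $K$ is
merely finite, replacing $\beta$ by $\beta/K$ shows that an equilibrium still
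satisfies (ii). It also satisfies (i) whenever the derivative exists, because
$\eps=0$ is a local minimum.
\end{remark}

\begin{remark}[Bounded data]\label{r:bounded}
If $\xi$ is only bounded and $|\kappa|,|\sigma|\le C(1+|y|)$, the state need not
lie in $\HH$; take $\xi\equiv1$. In this case put $w=e^{-|x|}$ and use the
variables $wY$, $p/w$, $q/w$. The data become $w\xi$, $w\kappa(y/w)$,
$w\sigma(y/w)$, $L(y/w)$ and $g(y/w)$. The costs and $\cH_t$ keep their values,
and the integrability required in Hypothesis~\ref{h:coef} now holds. In
\eqref{form}, $\varphi'$ and $\psi'$ are replaced by
$\varphi'+\operatorname{sgn}(x)\varphi$ and $\psi'-\operatorname{sgn}(x)\psi$.
These lower-order terms affect neither the final bound in \eqref{coercive}, apart
from the constant $C$, nor the argument for Lemma~\ref{l:main}(b). Both theorems
therefore hold, with their assumptions read in the new variables.
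\end{remark}

\section{Examples}

In both examples, $\U_i$ consists of all predictable $U_i$-valued processes.

\subsection{Smooth Case: Stationarity Is Not Pointwise}\label{sec:counter}

Take $\rho=a=1$, $b=\kappa=\sigma=\xi=g^i=0$, $U_i=(-1,1)$ and
$L^i=\frac12(v_i-x)^2e^{-x^2}$. The state and the adjoint processes vanish, and
\[
J^i(u)=\frac{\sqrt\pi}2\,\E\int_0^T\Big(u_i^2+\frac12\Big)\,dt .
\]
So $(0,0)$ is an interior Nash equilibrium. Yet $\partial_{u_i}H^i=-xe^{-x^2}$ is
nonzero for every $x\ne0$, and only its integral vanishes. The need to integrate
the Hamiltonian when the controls do not depend on $x$ is known; see
\cite[Section 3.5]{AHMO}.

With $U_i=[0,1]$ and $\hu_i\equiv1$, the same data satisfy (i), since only
$\beta=0$ is allowed, but they violate (ii). Thus the interior condition in the
last sentence of Theorem~\ref{t:nec} cannot be dropped.

\subsection{Non-Smooth Case: Heat Regulation in a Two-Phase Medium}

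Let $\mathbb F$ be the augmented filtration of $B$, and let $U_i=[0,1]$. On the
half-lines $\R_\pm$, let $\rho=\rho^\pm>0$, $a=a^\pm(v_1)>0$ and $b=b^\pm(v_2)$,
with $a^\pm,b^\pm\in C^1([0,1])$. Take $\kappa=\alpha_1v_1+\alpha_2v_2$,
$\sigma=\sigma_0$ and
\[
J^i(u)=\E\Big[\frac{\gamma_i}2\int_0^Tu_i^2\,dt+\frac12\|Y^u(T)-\eta_i\|^2\Big],
\]
where $\gamma_i>0$ and $\xi,\alpha_i,\sigma_0,\eta_i\in\HH$. (Here $L^i$ is
$\gamma_iv_i^2/2$ times any probability density with respect to $m$.) The state
and adjoint processes exist by \cite[Theorem 4.2.4]{LR} and
\cite[Section 3]{DM}. Remark~\ref{r:smooth} applies, and \eqref{D} becomes
\begin{align*}
D^1&=\gamma_1\hu_1+\ip{\alpha_1}{p^1}
-\frac12\sum_\pm(a^\pm)'(\hu_1)\int_{\R_\pm}\partial_x\hY\,\partial_xp^1\,dx,\\
D^2&=\gamma_2\hu_2+\ip{\alpha_2}{p^2}
+\sum_\pm\frac{(b^\pm)'(\hu_2)}{\rho^\pm}\int_{\R_\pm}p^2\,\partial_x\hY\,dx ,
\end{align*}
where the superscripts $1,2$ label the players. By Theorem~\ref{t:nec}, every
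equilibrium satisfies $D^i(v-\hu_i)\ge0$ a.e.\ for all $v\in[0,1]$.

If $a^\pm$ and $b^\pm$ are constants, the Hamiltonians are convex and
Theorem~\ref{t:suff} gives the converse. In that case a pair is a Nash equilibrium
if and only if, a.e.\ and for $i=1,2$, $\hu_i$ is the projection of
$-\ip{\alpha_i}{p^i}/\gamma_i$ onto $[0,1]$.

\end{document}
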